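\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NB}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Deepest Cuts in Fixed Dimension: Polynomial Bounds for the\\ Lexicographic Benders and Kelley Methods over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variables can be eliminated from a system of linear constraints \emph{lazily}: guess values for the remaining variables, derive a most violated constraint of the projection, and repeat.
This loop underlies Benders decomposition and Kelley's cutting-plane method.
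We determine its worst-case length in every fixed dimension, assuming that the variables are real, all cuts are kept, and ties between sample points are broken consistently, for example lexicographically.
With $d$ variables and $L$-bit cut coefficients, the worst case is $\Theta(L^d)$ steps, however many cuts are available.
Under these assumptions, Benders decomposition needs polynomially many iterations on linear programs with a fixed number of linking variables, and its nested version for satisfiability checking learns at most singly exponentially many constraints.
Kelley's method minimizes a Lipschitz convex function on a compact convex subset of $\R^n$ to accuracy $\eps$ in $O(\log^{n+1}(1/\eps))$ iterations, compared with the classical bound $O(\eps^{-n})$.
The exponent $n+1$ is optimal for every $n\geq2$.
\end{abstract}

\section{Introduction}

Eliminating variables from a conjunction of linear constraints is a basic task in \emph{linear real arithmetic}.
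The \emph{Fourier-Motzkin} method does it at doubly exponential cost.
The \emph{FMplex} method of Promies, Nalbach, \'Abrah\'am and Kobialka \cite{fmplex} lowers the cost to a single exponential by case splitting.
A method that lists the constraints of the projection cannot avoid this exponential, since even a projection onto two variables can have exponentially many edges \cite{AZ99}.

For satisfiability checking and optimization, however, it suffices to derive a constraint when it refutes the current sample point.
In satisfiability modulo theories, this idea appears in \emph{conflict resolution} and related procedures \cite{KTV09,MKS09}.
The authors of \cite[Section~5.3]{fmplex} suggest that such procedures might behave like FMplex, but give no bound on their effort.
In optimization, the same idea is known as \emph{Benders decomposition} \cite{Ben62,VW69}, in dual form as \emph{column generation} \cite{DW60}, and for convex functions as \emph{Kelley's method} \cite{Kel60,CG59}.

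These methods have been in use for more than sixty years, but their standard worst-case guarantees are weak.
For Benders decomposition, one counts all cuts that could ever be derived.
This gives an exponential bound even for a fixed number of linking variables, and a doubly exponential bound when the method is nested.
For Kelley's method in $\R^n$, a packing argument gives $O(\eps^{-n})$ iterations, which is exponential in the number of correct digits.

We show that in fixed dimension the true behaviour is exponentially better.
Throughout, the variables are real, each step adds one most violated cut, no cut is discarded, and ties between optimal sample points are broken lexicographically.
The last condition is vacuous when the optima are unique, and it cannot be dropped.
Our contributions are the following.
\begin{itemize}
\item A bound of $O(L^d)$ steps for cuts in a fixed number $d$ of variables with $L$-bit coefficients (Theorem~\ref{thm:main}), and a matching lower bound (Theorem~\ref{thm:lower}).
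\item A polynomial iteration bound for Benders decomposition on linear programs with a fixed number of linking variables (Theorem~\ref{thm:benders}), and a singly exponential bound for its nested version with feasibility cuts (Theorem~\ref{thm:nested}).
\item A polynomial iteration bound, independent of the numerical data, for column generation on $0/1$ problems with a fixed number of side constraints (Corollary~\ref{cor:lagrange}).
\item The exact worst case of Kelley's method in fixed dimension on bounded Lipschitz instances (Section~\ref{sec:kelley}).
It is $\Theta(\log^{d}(1/\eps))$ for a linear objective and a convex constraint in $\R^d$, and $\Theta(\log^{n+1}(1/\eps))$ for minimizing a convex function of $n\geq2$ variables.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:upper} proves the general upper bound.
We apply it to linear constraints in Section~\ref{sec:benders} and to convex functions in Section~\ref{sec:kelley}, which also contains the lower bounds.
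Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\ldots,k\}$, and $\conv$ for the convex hull.
Logarithms are binary, and Lipschitz constants refer to the Euclidean norm.

\paragraph{Cuts.}
Let $d\geq1$ and $D=d+1$.
We identify an affine function $h$ on $\R^d$ with its coefficient vector in $\R^D$ and with the constraint $h(x)\leq0$, which we call a \emph{cut}.
A point $z$ \emph{violates} $h$ if $h(z)>0$, and \emph{satisfies} it otherwise.
A cut has \emph{$L$-bit coefficients}, where $L\geq1$, if they are fractions whose numerators and denominators have absolute value at most $2^L$.

\paragraph{Convex Orders.}
A total order $\preceq$ on a convex set $K$ is \emph{convex} if $\{y\in K\mid y\preceq z\}$ is convex for every $z\in K$.
The main example compares points by a linear objective and breaks ties lexicographically.
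If the objective has a unique minimizer on a set, then that minimizer is the least point of the set in this order.

\medskip\noindent
We use two classical results.

\begin{thm}[Farkas' Lemma]
A system $Ay\leq b$ has no real solution if and only if some $u\geq0$ satisfies $uA=0$ and $ub<0$.
\end{thm}

\begin{thm}[Helly's Theorem]
If finitely many convex subsets of $\R^d$ have no common point, then some $d+1$ or fewer of them have no common point.
\end{thm}

\subsection{The Deepest-Cut Loop}

Let $K$ be a convex set with a convex order.
Let $H$ be a family of cuts that all depend only on the same $d$ coordinates; the dimension of $K$ may be larger.
For $k=1,2,\ldots$, the \emph{deepest-cut loop} does the following.
\begin{enumerate}
\item Let $K_k$ be the set of points of $K$ that satisfy $h_1,\ldots,h_{k-1}$. Stop if it is empty. Otherwise let $z_k$ be its least point.
\item Choose any $h_k\in H$ that maximizes $h_k(z_k)$. Stop if this value is not positive.
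\end{enumerate}
We consider only executions in which these least points and maximizers exist.
Our analysis uses three properties of the loop.

\begin{defi}[Run]
A \emph{run} of length $N$ in $\R^d$ consists of points $z_1,\ldots,z_N$ and cuts $h_1,\ldots,h_N$, with \emph{violations} $\delta_k:=h_k(z_k)>0$, such that
\begin{description}
\item[(R1)] $h_i(z_k)\leq0$ whenever $i<k$;
\item[(R2)] $h_i(z_k)\leq\delta_k$ for all $i,k\in[N]$;
\item[(R3)] for each $j\in[N]$, every point of $\conv\{z_1,\ldots,z_j\}$ violates one of $h_1,\ldots,h_j$.
\end{description}
\end{defi}

\begin{lem}\label{lem:run}
If the deepest-cut loop performs $N$ steps without stopping, then its points, projected onto the $d$ relevant coordinates, and its cuts form a run.
\end{lem}
\begin{proof}
Properties (R1) and (R2) are immediate.
The sets $K_k$ decrease, so $z_1\preceq\cdots\preceq z_j$.
Hence every $y\in\conv\{z_1,\ldots,z_j\}$ lies in $K$ and has $y\preceq z_j$.
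If $y$ satisfies $h_1,\ldots,h_{j-1}$, then also $z_j\preceq y$, so $y=z_j$ and $y$ violates $h_j$.
This proves (R3).
All three properties are preserved by the projection.
\end{proof}

\begin{exa}\label{exa:ties}
Both the choice of the cut and the choice of the point matter.
Minimize $x$ over $[0,1]$, with the cuts $i/m-x$ for $i\in[m]$.
If any violated cut may be chosen, the loop can take $m$ steps, although the coefficients have $O(\log m)$ bits.

Next, let $K=[-2,2]^2$, let the objective be constant, and let $H$ consist of the cuts $ax-1$ with $\|a\|=1$.
After $N$ steps, $K_{N+1}$ is a polygon with at most $N+4$ edges that contains the unit disc.
It therefore has a vertex of norm at least $1/\cos(\pi/(N+4))$.
If any optimal vertex may be chosen, the violation can exceed $\eps$ for $\Omega(\eps^{-1/2})$ steps.
\end{exa}

\section{An Upper Bound for Deepest Cuts}\label{sec:upper}

\begin{thm}\label{thm:main}
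Consider a run of length $N$ in $\R^d$, and let $D=d+1$.
\begin{enumerate}
\item[(a)] If the cuts have $L$-bit coefficients, then $N\leq\big(D^{O(D)}L\big)^d$.
The same holds if the cuts are obtained from such cuts by multiplying some of them by one common real number $M>0$.
\item[(b)] Let $G\geq1$ bound the absolute values of all coordinates of the points and all coefficients of the cuts.
If all violations are at least $\eps\in(0,\frac12]$, then $N\leq\big(D^{O(D)}\log(G/\eps)\big)^d$.
\item[(c)] Suppose that the cuts are integer combinations of $m$ fixed real affine functions, with multipliers of absolute value at most $U\geq1$.
Then, for fixed $d$, we have $N=O\big((m^{d+1}\log(2mU))^d\big)$.
\end{enumerate}
\end{thm}

The idea is as follows.
At any time, at most $d$ cuts suffice to exclude the convex hull of the points seen so far.
One of them must be \emph{flat}, meaning that its values at the points preceding it are at most $d$ times the violations there, in absolute value.
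A volume argument shows that flat cuts are rare.
Between two consecutive flat cuts, one of the $d$ places is always occupied by an older cut, and we can repeat the argument with $d-1$ places.

\subsection{Flat Cuts}

Fix a run.

\begin{lem}\label{lem:basis}
For each $j\in[N-1]$ there is a set $\NB_j\subseteq[j]$ with $|\NB_j|\leq d$ such that every point of $\conv\{z_1,\ldots,z_j\}$ violates some $h_i$ with $i\in\NB_j$.
\end{lem}
\begin{proof}
By (R3), the convex hull and the sets $\{x\mid h_i(x)\leq0\}$, $i\in[j]$, have no common point.
Helly's Theorem selects at most $d+1$ of them with no common point.
The convex hull is among those selected, because $z_{j+1}$ lies in all the other sets.
\end{proof}

We fix such a set $\NB_j$ for each $j$.
It plays the role of the non-basis in the simplex method and in FMplex.
An \emph{interval} is a possibly empty set of consecutive integers in $[N-1]$.

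\begin{defi}[Flat Index]
Let $I$ be an interval. An index $i\in I$ is \emph{flat in $I$} if
\[
h_i(z_k)\geq-d\,\delta_k\qquad\text{for all $k\in I$ with $k\leq i$.}
\]
\end{defi}

\begin{lem}\label{lem:flat-exists}
For every interval $I$ and every $j\in I$, the set $\NB_j\cap I$ contains an index that is flat in $I$.
\end{lem}
\begin{proof}
Let $J=\NB_j\cap I$.
By (R1), $h_j$ is the only one of $h_1,\ldots,h_j$ that $z_j$ violates, so $j\in J$.
Suppose that no index of $J$ is flat.
For each $i\in J$, choose $k(i)\in I$ with $k(i)\leq i$ and $h_i(z_{k(i)})<-d\,\delta_{k(i)}$.
Put
\[
w=\sum_{l\in J}\frac1{\delta_{k(l)}},\qquad
y=\frac1w\sum_{l\in J}\frac{z_{k(l)}}{\delta_{k(l)}}\ \in\ \conv\{z_1,\ldots,z_j\}.
\]
For $i\in J$, we bound the term $l=i$ by the choice of $k(i)$ and the other terms by (R2):
\[
w\,h_i(y)=\sum_{l\in J}\frac{h_i(z_{k(l)})}{\delta_{k(l)}}<-d+(|J|-1)<0.
\]
An index $i\in\NB_j\setminus I$ is smaller than every element of $I$, so $h_i(y)\leq0$ by (R1).
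Thus $y$ satisfies all cuts indexed by $\NB_j$, contrary to Lemma~\ref{lem:basis}.
\end{proof}

To count flat indices, we measure how many orders of magnitude the determinants of the cuts can take.
For a finite set $S\subseteq\R^D$ of rank $r\geq1$, let $\vol(S)$ be the largest absolute value of an $r\times r$ minor of the matrix with rows $S$.
A superset $S'$ \emph{outgrows} $S$ if it has larger rank, or if it has the same rank and $\vol(S')\geq2\vol(S)$.

\begin{defi}[Spread]
A \emph{padding} for the run is a finite, possibly empty set $E$ of affine functions with $|e(z_k)|\leq\delta_k$ for all $e\in E$ and $k\in[N]$.
The \emph{spread} $\Lambda$ with respect to $E$ is the largest number of sets in a sequence
$E\cup H_1,\ldots,E\cup H_\ell$ in which $\emptyset\neq H_1\subseteq\cdots\subseteq H_\ell\subseteq\{h_1,\ldots,h_N\}$ and each set outgrows its predecessor.
\end{defi}

\begin{lem}\label{lem:flat-few}
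For any padding and any interval $I$, at most $(4dD)^D\Lambda$ indices are flat in $I$.
\end{lem}
\begin{proof}
Let $F$ be the set of flat indices.
For $i\in F$, let $S_i=E\cup\{h_l\mid l\in F,\ l\geq i\}$.
We scan $F$ in \emph{decreasing} order and divide it into phases.
A phase starts with the largest unassigned index $i_0$ and takes the following indices $i$ for as long as $S_i$ does not outgrow $S_{i_0}$.
The sets belonging to the starting indices outgrow one another in turn, so there are at most $\Lambda$ phases.

Consider the phase starting with $i_0$.
Let $r$ be the rank of $S_{i_0}$, and let $b_1,\ldots,b_r\in S_{i_0}$ be the rows of a minor that attains $\vol(S_{i_0})$.
For $i$ in the phase, $S_i$ has rank $r$, so we can write $h_i=\sum_l\lambda_{i,l}b_l$.
Replacing $b_l$ by $h_i$ multiplies the minor by $\lambda_{i,l}$.
Since $\vol(S_i)<2\vol(S_{i_0})$, the vector $\lambda_i$ lies in $(-2,2)^r$.

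For every $k$ in the phase and every $l\in[r]$, we have $|b_l(z_k)|\leq d\,\delta_k$.
If $b_l\in E$, this holds by definition.
Otherwise $b_l$ is a cut whose index is flat and at least $i_0\geq k$, and the claim follows from flatness and (R2).
For indices $i<k$ in the phase, (R1) now gives
\[
\delta_k\leq h_k(z_k)-h_i(z_k)=\sum_{l=1}^r(\lambda_{k,l}-\lambda_{i,l})\,b_l(z_k)\leq dD\,\delta_k\,\|\lambda_k-\lambda_i\|_\infty.
\]
Partition $[-2,2)^r$ into $(4dD)^r$ half-open cubes of side $1/(dD)$.
Each cube contains $\lambda_i$ for at most one index $i$ of the phase, so the phase has at most $(4dD)^D$ elements.
\end{proof}

\begin{lem}\label{lem:length}
For any padding, $N\leq\big((4dD)^D\Lambda+1\big)^d$.
\end{lem}
\begin{proof}
Let $q=(4dD)^D\Lambda$.
We prove by induction on $r$ that an interval $I$ with $|\NB_j\cap I|\leq r$ for all $j\in I$ satisfies $|I|+1\leq(q+1)^r$.

For $r=0$, Lemma~\ref{lem:flat-exists} shows that $I$ is empty.
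For $r>0$, delete from $I$ the indices that are flat in $I$.
By Lemma~\ref{lem:flat-few}, this leaves at most $q+1$ possibly empty intervals $I'$, and the numbers $|I'|+1$ add up to $|I|+1$.
For $j\in I'$, Lemma~\ref{lem:flat-exists} shows that an element of $\NB_j\cap I$ was deleted.
Hence $|\NB_j\cap I'|\leq r-1$, and the induction hypothesis gives $|I'|+1\leq(q+1)^{r-1}$.
Summing over the intervals $I'$ completes the induction.

The lemma is the case $I=[N-1]$ and $r=d$.
\end{proof}

\subsection{Bounding the Spread}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:length}, it suffices to bound $\Lambda$.
A sequence as in the definition of the spread consists of at most $D$ stretches of constant rank.
Within a stretch, the volumes are absolute values of non-zero minors, and each is at least twice the previous one.

(a) Take $E=\emptyset$.
The absolute value of a non-zero minor has the form $M^e\rho$ with $e\in\{0,\ldots,D\}$ and $2^{-D^2L}\leq\rho\leq D!\,2^{DL}$.
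For each $e$, a stretch contains $O(D^2L)$ such values.
Thus $\Lambda=O(D^4L)$.

(b) Let $E$ consist of the functions $1,x_1,\ldots,x_d$, each multiplied by $\eps/G$.
This is a padding.
All sets in the sequence have rank $D$ and a volume between $(\eps/G)^D$ and $D!\,G^D$.
Thus $\Lambda\leq1+D\log(DG^2/\eps)$.

(c) Take $E=\emptyset$, and let the rows of $A\in\R^{m\times D}$ be the $m$ given functions.
Consider a stretch of rank $r$ with volumes $v_1,\ldots,v_\ell$.
The matrix $A$ has at most $P:=(mD)^D$ minors of order $r$.
By the Cauchy-Binet formula, each $v_i$ is an integer combination of these minors, with multipliers of absolute value at most $V:=D!\,U^D$.
As $v_{i+1}>v_1+\cdots+v_i$, the $2^\ell$ subset sums of the $v_i$ are distinct.
Each of them is such a combination with multipliers of absolute value at most $\ell V$.
Therefore $2^\ell\leq(2\ell V+1)^P$, which implies $\ell=O(P\log(2PV))$.
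For fixed $d$, we obtain $\Lambda=O(m^{d+1}\log(2mU))$.
\end{proof}

\section{Benders Decomposition as Lazy Variable Elimination}\label{sec:benders}

\subsection{Two Stages}

Consider the linear program
\[
\min\{cx+ey\mid x\in X,\ Px+Qy\leq b\},
\]
where $X\subseteq\R^k$ is a polytope and $y$ has any number of real components.
The components of $x$ are the \emph{linking variables}.
Let $\theta_0$ be a known lower bound on $ey$ over the feasible set.

Benders decomposition minimizes $cx+\theta$ over $X\times[\theta_0,\infty)$, subject to the cuts found so far.
This is the \emph{master problem}; if it is infeasible, so is the input.
At its solution $(\bar x,\bar\theta)$ there are two cases.
\begin{itemize}
\item If $Qy\leq b-P\bar x$ is unsatisfiable, take a vertex $u$ of $\{u\geq0\mid uQ=0,\ \sum_iu_i=1\}$ that maximizes $u(P\bar x-b)$.
The maximum is positive by Farkas' Lemma.
Add the \emph{feasibility cut} $u(Px-b)$.
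\item Otherwise, take a vertex $u$ of $\{u\geq0\mid uQ=-e\}$ that maximizes $u(P\bar x-b)$.
Add the \emph{optimality cut} $u(Px-b)-\theta$ if it is violated.
If it is not, then $\bar x$ is optimal by duality, and the method stops.
\end{itemize}
Together, all possible feasibility cuts describe the result of eliminating $y$.
The method derives only those it needs.

\begin{thm}\label{thm:benders}
Let $P,Q,b,e$ be integral, with total encoding length $L$.
If ties in the master problem are broken lexicographically, then Benders decomposition adds at most $\big((k+2)^{O(k+2)}L\big)^{k+1}$ cuts.
For fixed $k$, this is $O(L^{k+1})$.
\end{thm}
\begin{proof}
By Cramer's rule, all cuts have $O(L)$-bit coefficients.
Take any finite initial part of the execution, and let $H$ be the set of its cuts, with the feasibility cuts multiplied by a number $M>0$.

At a point where an optimality cut was added, all feasibility cuts are satisfied, so the added cut is deepest in $H$.
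At a point where a feasibility cut was added, that cut is deepest among the feasibility cuts and has a positive value.
If $M$ is large enough, it also exceeds all optimality cuts of $H$ at each of these finitely many points.
We therefore have an execution of the deepest-cut loop with $d=k+1$.
Lemma~\ref{lem:run} and Theorem~\ref{thm:main}(a) give the bound, which does not depend on $M$.
\end{proof}

The same proof applies if feasibility cuts are normalized by $0\leq u_i\leq1$, which corresponds to minimizing the sum of infeasibilities.

\subsection{Nested Elimination}

We now check the satisfiability of a system of weak linear inequalities whose variables are divided into blocks $1,\ldots,T$, where $T\geq2$.
We assume that the system contains the constraint $x_i\geq0$ for each variable, so that the lexicographic minima below exist.
The \emph{level} of an input constraint is the last block occurring in it, or $1$ if there is none.
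A variable is \emph{linking at $t$} if it belongs to one of the blocks $1,\ldots,t$ and occurs in an input constraint of level greater than $t$.

The nested method keeps a set $C_t$ of learned cuts for each $t$, initially empty.
\emph{Stage $t$} consists of $C_t$ and the input constraints of level $t$.
Starting with $t=1$, it repeats the following, with the current values of the blocks before $t$ held fixed.
\begin{enumerate}
\item If stage $t$ is satisfiable, assign its lexicographically least solution to block $t$.
Return \textit{SAT} if $t=T$, and otherwise increase $t$.
\item If stage $t$ is unsatisfiable and $t=1$, return \textit{UNSAT}.
\item If stage $t$ is unsatisfiable and $t>1$, consider the polytope of non-negative multipliers for its constraints that have sum $1$ and cancel block $t$.
Take a vertex whose combination is most violated by the current values.
Add this combination to $C_{t-1}$ and decrease $t$.
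\end{enumerate}
Both answers are correct, since the learned cuts follow from the input.
Learned cuts are combined with one another, as in the Fourier-Motzkin method, so counting the derivable cuts gives only a bound that is doubly exponential in $T$.

\begin{thm}\label{thm:nested}
Let the input be integral with encoding length $L$, and let at most $d\geq1$ variables be linking at each $t$.
Then the nested method terminates after learning at most
\[
\big((d+2)^{O(d+T)}L\big)^{d(T-1)}
\]
cuts.
This is singly exponential in the input length, and polynomial for fixed $d$ and $T$.
\end{thm}
\begin{proof}
We consider any finite initial part of the execution.

\emph{Coefficients.}
By downward induction, a cut in $C_t$ is a non-negative combination of input constraints of level greater than $t$.
It therefore contains only variables that are linking at $t$.
Write each such cut as an integer vector divided by a positive integer, in lowest terms, and let $L_t\geq0$ be minimal such that $2^{L_t}$ bounds the absolute values of all these integers.
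Since $C_T=\emptyset$, we have $L_T=0$.

Consider a vertex used at stage $t+1$, and let $Q_i$ be the coefficient vector of block $t+1$ in constraint $i$.
The vectors $(Q_i,1)$ in the support of the vertex are linearly independent.
Those of learned cuts lie in a space of dimension at most $d+1$, so the support contains at most $d+1$ learned cuts.
Clear their denominators, apply Cramer's rule, and bound each determinant by the product of the $1$-norms of its rows.
This gives
\[
L_t\leq O(L)+O(d)\cdot\big(L_{t+1}+\log(d+2)\big),
\]
and hence $L_t\leq(d+2)^{O(T)}L$ for all $t$.

\emph{Sample points.}
Let $P_t$ be the polyhedron in the blocks $1,\ldots,t$ defined by the current set $C_t$ and the input constraints of level at most $t$.
Every cut in $C_s$ with $s\leq t$ is valid for $P_t$, by downward induction on $s$ and because no cut is ever removed.

Whenever stage $t+1$ is examined, the current values of the first $t$ blocks form the lexicographically least point of $P_t$.
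Indeed, they lie in $P_t$.
Suppose that a smaller point of $P_t$ first differs from them in block $s$.
That point satisfies stage $s$, and $C_s$ has not changed since block $s$ was last assigned.
This contradicts step~1.

\emph{Counting.}
Fix $t<T$ and a period during which $C_{t+1}$ does not change.
The cuts added to $C_t$ in this period are deepest cuts from one fixed family.
By the preceding paragraph, they are produced by the deepest-cut loop in which $K$ is the set $P_t$ at the start of the period.
By Lemma~\ref{lem:run} and Theorem~\ref{thm:main}(a), there are at most $Z=\big((d+2)^{O(d+T)}L\big)^d$ of them.
The final sizes therefore satisfy $|C_t|\leq Z\,(|C_{t+1}|+1)$, and the bound follows from $C_T=\emptyset$.
Every step that neither returns nor learns a cut increases $t$, so the method terminates.
\end{proof}

\subsection{Arbitrary Real Coefficients}

Let $\emptyset\neq Y\subseteq\{0,1\}^m$, and consider $\min\{cy\mid y\in Y,\ Ay\leq b\}$ with $k$ side constraints and real data.
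Its Lagrangian bound is the maximum of $\theta$ over all $\lambda\in\R^k_{\geq0}$ and $\theta\in\R$ such that
\[
\theta\leq cy+\lambda(Ay-b)\qquad\text{for all }y\in Y.
\]
Column generation, viewed in these dual variables, keeps a subset of the constraints as its master problem.
It finds a most violated constraint by minimizing $(c+\lambda A)y$ over $Y$.

\begin{cor}\label{cor:lagrange}
Fix $k$.
Suppose that the initial master problem has a finite optimum, that all generated constraints are kept, and that ties in $(\lambda,\theta)$ are broken lexicographically.
Then column generation finds the Lagrangian bound in $O\big((m^{k+2}\log(2m))^{k+1}\big)$ iterations, for all real $A,b,c$.
\end{cor}
\begin{proof}
Let $A_i$ be the $i$-th column of $A$.
The cut for $y$ is $(\theta+\lambda b)-\sum_iy_i(c_i+\lambda A_i)$.
Apply Lemma~\ref{lem:run} and Theorem~\ref{thm:main}(c) with $d=k+1$, $U=1$ and $m+1$ functions.
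\end{proof}

\section{The Exact Exponent for Kelley's Method}\label{sec:kelley}

The \emph{linearization} of a convex function $g$ at $z$ is $x\mapsto g(z)+a(x-z)$, where $a$ is a subgradient of $g$ at $z$.
Kelley's method is used in two forms.
In both, we break ties between minimizers lexicographically.

\paragraph{Constraint Form.}
We minimize a linear objective over a compact convex set $X\subseteq[-1,1]^d$ subject to $g(x)\leq0$.
Here $g\colon\R^d\to\R$ is convex and $1$-Lipschitz, and the problem is feasible.
The point $z_k$ minimizes the objective over $X$ subject to the linearizations of $g$ at the earlier points.
Its objective value is at most the optimum, and we call it \emph{$\eps$-accurate} if $g(z_k)\leq\eps$.

\paragraph{Function Form.}
We minimize a convex $1$-Lipschitz function $f\colon\R^n\to\R$ over a compact convex set $X\subseteq[-1,1]^n$, starting from some $z_0\in X$.
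The point $z_k$ minimizes over $X$ the \emph{model}, which is the maximum of the linearizations of $f$ at the earlier points.
We call $z_k$ \emph{$\eps$-accurate} if $f(z_k)\leq\min_Xf+\eps$.

\begin{thm}\label{thm:kelley}
Fix the dimension, and let $0<\eps\leq\frac12$.
For any choice of subgradients, Kelley's method with lexicographic tie-breaking reaches an $\eps$-accurate point within $O(\log^d(1/\eps))$ iterations in constraint form, and within $O(\log^{n+1}(1/\eps))$ iterations in function form.
\end{thm}
\begin{proof}
In constraint form, all linearizations are at most $g$, and the one at $z_k$ equals $g$ there.
It is thus a deepest cut, with violation $g(z_k)$.
Feasibility gives $g\leq2\sqrt d$ on $X$, so the violated cuts have coefficients of size $O(\sqrt d)$.
Lemma~\ref{lem:run} and Theorem~\ref{thm:main}(b) apply.

In function form, we may assume $f(z_0)=0$.
Let $K$ be the epigraph over $X$ of the linearization at $z_0$, ordered lexicographically by $(\theta,x)$.
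Use the cuts $\ell(x)-\theta$, where $\ell$ ranges over the linearizations of $f$.
The least points are $(\theta_k,z_k)$, where $\theta_k\in[-2\sqrt n,0]$ is the minimum of the model.
The linearization at $z_k$ gives a deepest cut, with violation $f(z_k)-\theta_k\geq f(z_k)-\min_Xf$.
Now Theorem~\ref{thm:main}(b) applies with $d=n+1$ and $G=O(\sqrt n)$.
\end{proof}

\subsection{A Counter with \texorpdfstring{$d$}{d} Digits}

For the lower bounds, we make the loop count.
Let $R\geq1$ be an integer and $B=4d$.
A \emph{state} is a vector $s\in\{0,\ldots,R\}^d$, and states are ordered lexicographically.
Put
\[
p_s=(B^{s_1},\ldots,B^{s_d}),\qquad \omega(s)=\sum_{i=1}^d(d+1-i)\,s_i\leq d^2R.
\]
For a state $s$ other than the last one, let $j(s)$ be the last position with $s_{j(s)}<R$.
The successor $s^+$ increases this digit and resets the later digits to zero.
Define the cut
\[
h_s(x)=B^{-\omega(s)}\sum_{i=1}^{j(s)}\Big(1-\frac{x_i}{B^{s^+_i}}\Big).
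\]
We will use the following observation several times:
\begin{equation}\label{eq:overflow}
\text{if $x\geq0$ and $x_i\geq B^{s_i^++1}$ for some $i\leq j(s)$, then $h_s(x)<0$.}
\end{equation}
Indeed, the sum is then at most $d-B$.

\begin{lem}\label{lem:counter}
Let $s<s'$ be states.
\begin{enumerate}
\item[(i)] $h_s(p_s)\geq\frac34B^{-\omega(s)}$ and $h_s(p_{s'})\leq0$.
\item[(ii)] If $s'$ is not the last state, then $h_{s'}(p_s)<h_s(p_s)$.
\item[(iii)] For every state $t$, the lexicographically least $x\geq(1,\ldots,1)$ that satisfies $h_r$ for all $r<t$ is $p_t$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $h_s(p_s)=B^{-\omega(s)}(1-1/B)$.
The first position $i$ in which $s$ and $s'$ differ has $s_i<s_i'$, so $i\leq j(s)$.
If $i<j(s)$, apply \eqref{eq:overflow}.
If $i=j(s)$, the last term of $h_s(p_{s'})$ is non-positive and the others vanish.

(ii) We may assume $h_{s'}(p_s)>0$. Let $j=j(s')$.
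By \eqref{eq:overflow}, we have $s'_i\geq s_i$ for $i<j$ and $s'_j\geq s_j-1$.
For $i>j$ we have $s'_i=R\geq s_i$.
If $s'_j\geq s_j$, then $\omega(s')>\omega(s)$.
If $s'_j=s_j-1$, then $s'>s$ forces an increase at some position before $j$.
That position has a larger weight, so again $\omega(s')>\omega(s)$.
Hence $h_{s'}(p_s)<d\,B^{-\omega(s)-1}=\frac14B^{-\omega(s)}$.

(iii) The claim holds for the first state.
Assume it for $t$, let $j=j(t)$, and let $x$ be feasible for the system of $t^+$.
Then $x$ is lexicographically at least $p_t$.
If the two differ before position $j$, then $x$ is also larger than $p_{t^+}$.
Otherwise $h_t(x)\leq0$ gives $x_j\geq B^{t_j+1}$, and the later coordinates are at least $1$.
In both cases $x$ is at least $p_{t^+}$, which is feasible by (i).
\end{proof}

\begin{thm}\label{thm:lower}
Fix $d\geq1$.
There are executions of the deepest-cut loop in $\R^d$ with $L$-bit cuts and $\Omega(L^d)$ steps.
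For every sufficiently small $\eps$, there is an instance on which Kelley's method in constraint form needs $\Omega(\log^d(1/\eps))$ iterations to reach an $\eps$-accurate point.
In both cases, all minimizers and all violated deepest cuts are unique.
\end{thm}
\begin{proof}
Take $K=[1,B^R]^d$ with the lexicographic order and the cuts $h_s$.
By Lemma~\ref{lem:counter}, the loop visits all $(R+1)^d$ points $p_s$ in order.
At each of them but the last, $h_s$ is the unique deepest cut.
The coefficients have $O(R)$ bits.
Only finitely many polytopes $K_k$ occur, so for small $\tau>0$ their least points are the unique minimizers of $\sum_i\tau^ix_i$.

For Kelley's method, let $g=\max_sh_s$.
Its only linearization at $p_s$ is $h_s$, for each state $s$ but the last, and the last point is feasible.
Rescale $x$ and $g$ by factors $2^{O(R)}$ to meet the normalization.
All points but the last still have violation at least $2^{-O(R)}$.
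It remains to choose $R=\lfloor c\log(1/\eps)\rfloor$ for a small constant $c>0$ depending on $d$.
\end{proof}

\subsection{One More Digit}

In function form, we obtain a further logarithmic factor by sending the method through $R$ copies of the counter.

\begin{thm}\label{thm:lower-function}
Fix $n\geq2$.
For every sufficiently small $\eps$, there is an instance, with a polytope $X$ and a piecewise linear $f$, on which Kelley's method in function form with lexicographic tie-breaking needs $\Omega(\log^{n+1}(1/\eps))$ iterations to reach an $\eps$-accurate point.
\end{thm}
\begin{proof}
We use the counter with $d=n$ and $R\geq2$.

\emph{Sites.}
For $a=0,\ldots,R$, let $u_a=(-\frac14)^a$ and $q_a=(u_a,u_a^2,0,\ldots,0)$.
For $a\in[R]$, put
\[
t_a(x)=x_2-2u_ax_1+u_a^2,\qquad \ell_a(x)=t_a(x)-2u_a^2.
\]
Then $t_c(q_a)=(u_c-u_a)^2$ and $\ell_c(q_a)=u_a^2\big(2-(1+u_c/u_a)^2\big)$. Therefore
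\begin{equation}\label{eq:floors}
\frac{\ell_c(q_a)}{u_a^2}\quad
\begin{cases}
\ \leq-7&\text{if }c<a,\\
\ =-2&\text{if }c=a,\\
\ =23/16&\text{if }c=a+1,\\
\ \leq17/16&\text{if }c>a+1.
\end{cases}
\end{equation}

\emph{Local coordinates.}
Let $\xi=4^{-R}$ and $0<\eta<1$.
For $a\in[R]$, define the affine bijection
\[
y^a(x)=(1,\ldots,1)+\eta^{-1}\big(t_a(x),\ t_a(x)+\xi(x_1-u_a),\ x_3,\ldots,x_n\big).
\]
Let $q_{a,s}$ be the point with $y^a(q_{a,s})=p_s$.
Its distance from $q_a$ is $O(\eta B^R/\xi)$.
For $c\neq a$ we have $|u_c-u_a|\geq3\xi$, so the first two coordinates of $y^c(q_a)$ are at least $6\xi^2/\eta$.
We can thus choose $\eta=2^{-O(R)}$ so that, for all $a,c\in[R]$ and all states $s$:
\begin{itemize}
\item $q_{a,s}\in[-2,2]^n$ and $|\ell_c(q_{a,s})-\ell_c(q_a)|\leq\xi^2/8$;
\item the first two coordinates of $y^c(q_0)$, and those of $y^c(q_{a,s})$ if $c\neq a$, are at least $B^{R+1}$.
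\end{itemize}
By \eqref{eq:overflow}, all cuts of the counter are negative at the points in the second item.

\emph{The instance.}
Let $M=16B^{(n^2+1)R}$ and $w_{a,s}(x)=\ell_a(x)+M\,h_s(y^a(x))$.
Let $f$ be the maximum of all functions $\ell_a$ and $w_{a,s}$, and let
\[
X=\{x\in[-2,2]^n\mid y^a(x)\geq(1,\ldots,1)\text{ for all }a\in[R]\}.
\]
The polytope $X$ contains $q_0$ and all $q_{a,s}$. We start at $q_0$.

\emph{Linearizations.}
At $q_0$, the unique largest piece of $f$ is $\ell_1$, by \eqref{eq:floors}.
At $q_{a,s}$, each piece $w_{c,s'}$ with $c\neq a$ is smaller than $\ell_c$.
Suppose that $s$ is not the last state.
Then $M\,h_s(p_s)\geq12$, while $|\ell_c|\leq4$ on $X$.
Together with Lemma~\ref{lem:counter}, this shows that $w_{a,s}$ is the unique largest piece.
If $s$ is the last state, then $w_{a,s'}\leq\ell_a$ at $q_{a,s}$ for all $s'$.
By \eqref{eq:floors} and $\xi^2\leq u_a^2$, the unique largest piece is then $\ell_{a+1}$ if $a<R$, and $f(q_{a,s})<0$ if $a=R$.

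\emph{Minimizers.}
Suppose that the model consists of $\ell_1,\ldots,\ell_a$, all $w_{c,s'}$ with $c<a$, and all $w_{a,s'}$ with $s'<s$.
We claim that the next point is $q_{a,s}$.
By \eqref{eq:floors} and Lemma~\ref{lem:counter}(i), the model has the value $v:=\ell_a(q_{a,s})$ there.
Let $x\in X$ have model value at most $v$, and write $y=y^a(x)$.
Since $\ell_a(x)=\eta(y_1-1)-2u_a^2$, we have $y_1\leq B^{s_1}$.
If $s_1=0$, then equality holds because $x\in X$.
Otherwise the model contains $w_{a,s'}$ for $s'=(s_1-1,R,\ldots,R)$, and
\[
0\geq w_{a,s'}(x)-v=\big(MB^{-\omega(s')-s_1}-\eta\big)\big(B^{s_1}-y_1\big).
\]
The first factor is positive, so again $y_1=B^{s_1}$.

Thus $\ell_a(x)=v$.
It follows that $v$ is the minimum of the model and that $h_{s'}(y)\leq0$ for all $s'<s$.
On the hyperplane $y_1=B^{s_1}$, the coordinate $x_1$ is an increasing function of $y_2$ and determines $x_2$.
For $i\geq3$, the coordinate $x_i$ is an increasing function of $y_i$.
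The lexicographic orders of $x$ and $y$ therefore agree on this hyperplane, and Lemma~\ref{lem:counter}(iii) proves the claim.

By induction, the method visits the points $q_{a,s}$ in lexicographic order of $(a,s)$.
The $(R-1)(R+1)^n$ points with $a<R$ have $f(q_{a,s})\geq\ell_{a+1}(q_{a,s})\geq\xi^2$.
Also $f(q_0)\geq\xi^2$, whereas $\min_Xf<0$.
The Lipschitz constant of $f$ is $2^{O(R)}$.
After rescaling, all these points therefore have error at least $2^{-O(R)}$.
We choose $R=\lfloor c\log(1/\eps)\rfloor$ as before.
\end{proof}

\section{Relation to Other Methods}\label{sec:related}

\subsection{FMplex and Conflict Resolution}

FMplex \cite{fmplex} avoids doubly exponential growth by making one more constraint tight at each level of its search tree.
The induction in Lemma~\ref{lem:length} has a similar shape, since each level accounts for one more element of $\NB_j$.
Here, however, the tree exists only in the analysis.
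Wu et al.\ \cite{Wu26} obtain singly exponential bounds for Fourier-Motzkin elimination itself on inputs of bounded treewidth.
The singly exponential bound of Theorem~\ref{thm:nested} needs no such restriction, but it concerns satisfiability and does not produce the full projection.

With one variable per block, each step~3 of the nested method combines at most two constraints.
It is then a variant of conflict resolution \cite{KTV09} that selects a deepest conflict and always assigns the least admissible value.
The original procedure allows other choices and retains old values when possible.
Our theorem does not cover all of its executions, and it does not establish the correspondence between visited regions suggested in \cite{fmplex}.

\subsection{Newton's Method and Column Generation}

For $d=1$, the deepest-cut loop is the discrete Newton method.
Radzik \cite{Rad92} proved that it takes a strongly polynomial number of iterations on linear fractional combinatorial problems.
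This is the closest predecessor of Theorem~\ref{thm:main}, which extends bounds of this kind to every fixed dimension.
The estimate on geometrically growing integer combinations in part~(c) is a version of a lemma that Radzik credits to Goemans; we proved it by the usual counting argument for distinct subset sums.
Mehlhorn and Ziegelmann \cite{MZ00} study the loop of Corollary~\ref{cor:lagrange} for resource constrained shortest paths, and bound its number of iterations for a single resource.

\subsection{Cutting-Plane Methods}

Nesterov \cite[Section~3.3.2]{Nes04} presents an example on which Kelley's method takes $2^{\Omega(n)}\log(1/\eps)$ iterations.
Linear convergence is known under additional hypotheses involving strong convexity \cite{Wol70,ZGU18}.
Theorems~\ref{thm:lower} and~\ref{thm:lower-function} show that there is no uniform $O(\log(1/\eps))$ bound for Lipschitz functions, even in the plane.
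We know of no earlier polylogarithmic upper bound for this class.
For multistage problems, Lan \cite{Lan22} gives bounds that are polynomial in $1/\eps$ when the state dimension is fixed.
The selection of Benders cuts by a normalized violation is discussed in \cite{FSZ10}.

Two of our tools come from elsewhere.
The use of a small set of constraints that refutes all earlier points is familiar from Clarkson's algorithms \cite{Cla95}.
A basis of maximum volume, as in Lemma~\ref{lem:flat-few}, is a barycentric spanner in the sense of \cite{AK08}.

Our results concern the behaviour of particular algorithms.
The underlying problems are solvable in polynomial time by the ellipsoid method \cite{GLS88}, and a recent preprint announces a strongly polynomial algorithm for linear programming \cite{SP26}.
Neither bounds the number of Benders or Kelley iterations.

\section{Conclusion}\label{sec:conclusion}

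With deepest cuts, no deletion of cuts and consistent tie-breaking, the cutting-plane loop in a fixed number $d$ of real variables takes $\Theta(L^d)$ steps in the worst case on $L$-bit cuts.
Under these assumptions, we obtained polynomial iteration bounds for Benders decomposition and column generation with few linking variables or side constraints, and the exact exponent for Kelley's method.

Several questions remain.
The factor $(d+1)^{O(d^2)}$ in our bound may not be optimal.
The lower bound $\Omega(L^d)$ is in terms of the length of the coefficients, so it does not show that Theorem~\ref{thm:benders} is tight in terms of the total input length.
We have no matching lower bound for Theorem~\ref{thm:nested}.
Finally, our proofs do not cover integer variables in the master problem, or the forward-backward passes used for multistage problems with optimality cuts, because the argument for (R3) does not apply there.

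\end{document}
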